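# Best-Response Channel Selection Can Take Stretched-Exponential Time on Almost Every Random Deployment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish channel selection among access points (APs) with symmetric path loss is a potential game, so better responses always reach a Nash equilibrium. In this paper, we ask whether a random deployment guarantees that they do so quickly. We place $N$ APs independently and uniformly in a square, with a fixed number $M\ge2$ of equally noisy channels, a path loss exponent $\theta>2$, and no fading. We show that, with probability tending to one, there is a channel profile from which exactly one better-response sequence starts, and this sequence has at least $\exp(N^c)$ steps for a constant $c>0$. No update schedule can shorten it. For two channels, we deduce that the round-robin algorithm of Chen and Huang, run from its own initialization, needs a stretched-exponential number of stages for some assignment of AP IDs. Equivalently to the case of two channels and identical APs, single-vertex local search for Max-Cut with weights $|z_i-z_j|^{-\theta}$ has starting cuts from which every run is stretched-exponentially long, on almost every random planar point set.

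## I. Introduction

In a database-assisted white-space network, each AP learns its vacant channels from a geo-location database and then picks one of them. Chen and Huang [1] modeled this choice as a game under the physical interference model. They proved that it is a potential game and proposed an algorithm in which the APs play best responses in the order of their IDs. Their complexity bound is stated in terms of the number of iterations until convergence, which they leave as a parameter. In their eight-AP simulation this number is below twenty.

Two facts suggest that it should be polynomial for a typical network. First, with two channels the dynamics is the FLIP local search for Max-Cut, whose known exponential examples are carefully designed graphs [5]–[7]. Second, FLIP takes polynomial time from every starting point on a complete graph with independent random weights of bounded density [12]. It is natural to expect the same once the AP locations are random.

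We show that this expectation is false. The $\binom N2$ interference gains are smooth functions of only $2N$ coordinates, and this dependence is enough to hide an exponential counter in almost every deployment.

There are two main difficulties. Within the counter, almost every move must have an exponentially small gain, although each move shifts the interference at the other APs of the counter by an inverse-polynomial amount. Outside the counter, all remaining APs must stay content throughout the run, although their positions are not ours to choose. Our contributions are as follows (see Table I).

- *Slow convergence under every schedule:* Almost every uniform deployment has a profile from which only one AP can improve at each of $\exp(N^c)$ consecutive steps.
- *Slow convergence from the standard initialization:* With two channels, the algorithm of [1] enters this profile in its first stage if the IDs are suitably assigned.
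- *A counter in the path-loss model:* We build the counter from rings of APs whose effects on one another cancel up to an exponentially small, prescribed signal. We then find these rings, to the required accuracy, inside a random point set.

**Table I. Summary of the results for uniformly random deployments**

| Channels | Update rule | Chosen after seeing the deployment | Lower bound |
|---|---|---|---|
| Any fixed $M\ge2$ | Any better-response rule | Initial profile | $\exp(N^c)$ steps |
| $M=2$ | Algorithm 2 of [1], with its own initialization | AP IDs | $\exp(N^c)/N$ stages |

Section II gives the model and the results. We construct the counter in Section III and embed it in a random deployment in Section IV. Sections V and VI discuss related work and conclude.

## II. Channel Selection on Random Deployments

### A. System Model

Fix $\theta>2$ and a channel set $\mathcal M=\{1,\dots,M\}$ with $M\ge2$. The locations $z_1,\dots,z_N$ are independent and uniform in a square. AP $n$ has a power $P_n>0$ and a nonempty set $\mathcal M_n\subseteq\mathcal M$ of vacant channels.

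The types $(P_n,\mathcal M_n)$ are drawn independently of each other and of the locations, from a fixed distribution with finite support. We assume that some type in the support has all channels vacant. We call one such type *standard* and normalize its power to $1$. Identical APs are a special case.

Under a profile $\boldsymbol a$, the interference at AP $n$ on channel $m$ and the throughput of AP $n$ are

$$I_n(m)=\sum_{i\ne n:\,a_i=m}\frac{P_i}{|z_i-z_n|^\theta},\qquad U_n(\boldsymbol a)=B\log_2\Big(1+\frac{P_n/d_n^\theta}{\omega_n+I_n(a_n)}\Big).$$

Here $B$ is the bandwidth, $d_n$ is the coverage radius, and the noise $\omega_n>0$ is the same on all channels. We measure interference between AP locations, which gives the symmetry of distances used in the potential-game proof of [1].

A *better response* of AP $n$ is a move to a vacant channel with strictly smaller $I_n$. The dynamics therefore does not depend on the size of the square. A move by AP $n$ changes

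$$H(\boldsymbol a)=\sum_{i<j:\,a_i=a_j}\frac{P_iP_j}{|z_i-z_j|^\theta}$$

by $P_n$ times the change in its interference. Hence every better-response sequence is finite [1], [4].

### B. Main Results

**Theorem 1.** *In the model above there is a constant $c>0$ such that, with probability $1-o(1)$ as $N\to\infty$, some profile $\boldsymbol a^0$ has the following properties.*

1. *Exactly one maximal better-response sequence starts at $\boldsymbol a^0$, and it has at least $\exp(N^c)$ steps.*
2. *In $\boldsymbol a^0$, every AP that is not on channel $1$ strictly prefers its channel to its other vacant channels.*

Only one AP can improve at each step. The bound thus covers round-robin, random, greedy and simultaneous better-response updates alike.

Algorithm 2 of [1] starts each AP on its vacant channel of smallest index. In each stage, the APs then play best responses in the order of their IDs.

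**Corollary 1.** *Let $M=2$. With probability $1-o(1)$, there is an assignment of IDs for which this algorithm needs at least $\exp(N^c)/N$ stages.*

*Proof.* Give the smallest IDs to the APs that start on channel $1$ but use channel $2$ in $\boldsymbol a^0$. Suppose that such an AP is about to update and that all earlier ones have moved. Compared with $\boldsymbol a^0$, channel $2$ then carries a subset of its APs and channel $1$ a superset. By property 2, this AP moves too. The algorithm therefore reaches $\boldsymbol a^0$ in its first stage. Property 1 applies from then on, and a stage contains at most $N$ moves. ∎

Theorem 1 is proved in Section IV-D. We use a large integer $k$, which will be a small power of $N$. We write $\mathrm{poly}$ for a factor of at most $k^C$. The exponent $C$, and all constants in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\theta$, $M$ and the type distribution.

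## III. A Counter Built from Two-Channel APs

### A. Switches and Layout

A *switch* is a standard AP that uses only channels $1$ and $2$. Its sign is $s_i=+1$ if it starts on channel $1$, and $s_i=-1$ otherwise. It is *off* on its initial channel and *on* otherwise. Let $w(z)=|z|^{-\theta}$, and define the *field* of a set $J$ of switches by

$$V_J(z)=\sum_{j\in J}s_jw(z-z_j).$$

Suppose that all APs other than the switches stay fixed. Half of the interference that switch $i$ saves by being on is

$$F_i=\beta_i-s_iV_J(z_i),\tag{1}$$

where $J$ is the set of other switches that are on, and the *bias* $\beta_i$ is determined by the initial profile. The switch wants to be on if $F_i>0$ and off if $F_i<0$. In this section we choose the positions and biases freely.

The counter has $k$ levels, each consisting of five concentric rings. A ring turns on one switch at a time, and turns off in the reverse order. A complete ring produces an exponentially small field at the other levels. This field drives the next level and also makes the previous level wait.

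Let $S$ be the odd member of $\{k^{60},k^{60}+1\}$, and set

$$T=4k^4,\quad p=k^5,\quad G=8p^2,\quad \varepsilon=k^{-100\theta},\quad \varrho=T\lceil\varepsilon^{-2}\rceil k^2/\pi .$$

We give the point $\varrho e^{(y+\mathrm ix)/\varrho}$ the coordinates $(x,y)$ and call $y$ its height. The squared distance between two points is

$$2\varrho^2e^{(y+y')/\varrho}\Big(\cosh\frac{y-y'}{\varrho}-\cos\frac{x-x'}{\varrho}\Big).\tag{2}$$

All heights will lie in $[0,2k^5]$, where the coordinates are locally isometric up to a factor $1+O(k^5\varepsilon^2)$.

*Levels.* For $1\le\ell\le k+1$ define

$$f_\ell=\pi(1-\ell/k^2),\quad m_\ell=\varrho f_\ell,\quad\lambda_\ell=\pi/f_\ell,\quad\sigma_\ell=-\frac{\ell}{10k},\quad\varphi_\ell(x)=\cos\big(f_\ell(x-\sigma_\ell)\big).$$

Each $m_\ell$ is an integer multiple of $T$. Set $\Delta_0=k^4$ and $Y_1=0$, and for $1\le\ell<k$ let

$$f_{\ell+2}\Delta_\ell=f_\ell\Delta_{\ell-1}+k/2,\qquad Y_{\ell+1}=Y_\ell+\Delta_\ell.\tag{3}$$

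Then $k^4\le\Delta_\ell\le(1+o(1))k^4$.

*Rings.* Ring $(\ell,j)$, for $1\le\ell\le k$ and $1\le j\le5$, has direction $o=(-1)^{j-1}$. It follows the slightly undulating curve

$$b(\nu)=\Big(\sigma_\ell+o\lambda_\ell\nu,\ \ Y_\ell+10j-\varepsilon\cos\frac{2\pi\nu}{T}\Big).$$

Its *sites* are indexed by $1\le n\le2m_\ell$ and lie at $\nu_n=n-\frac12$. We write $x_n=\sigma_\ell+o\lambda_\ell\nu_n$. Let

$$g(\nu)=\cos\frac{2\pi}T-\cos\frac{4\pi\nu}T,\qquad D(\nu)=\mathrm{diag}\Big(o\varepsilon^4g(\nu),\ \varepsilon^2g(\nu)\sin\frac{2\pi\nu}T\Big).$$

A site is *simple* if $g(\nu_n)=0$, that is, if $\nu_n\equiv\pm\frac12\pmod{T/2}$. It holds one switch of sign $(-1)^{n-1}$, at $b(\nu_n)+e_n$ with $|e_n-(o\varepsilon^8,0)|\le\varepsilon^8/2$. The first and last sites of a ring are simple, and we call their switches the *ports*.

Every other site is *compound*. There $g(\nu_n)=\Omega(T^{-2})$ and $|\sin(2\pi\nu_n/T)|=\Omega(T^{-1})$. For $1\le i\le S$, let *slot* $i$ be the square in $[-1,1]^2$ of side $1/S$ centered at

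$$\Big((-1)^{i-1}\frac{(\lfloor(i-1)/2\rfloor\bmod G)+1/2}{G},\ \ -1+\frac{2i-1}S\Big).$$

A compound site holds $S$ switches. The $i$-th has sign $(-1)^{n-1}(-1)^{i-1}$ and position $b(\nu_n)+D(\nu_n)\hat u_i$, with $\hat u_i$ in slot $i$.

We order the switches of a level by $j$, then by $n$, then by $i$. Signs alternate in this order, and each ring begins with $+$ and ends with $-$. Since $\varphi_\ell(x_n+ot)=(-1)^n\sin(f_\ell t)$, every switch $i$ of level $\ell$, at $(x,y)$, satisfies

$$-s_i\varphi_\ell(x)\ge1/\mathrm{poly}.\tag{4}$$

### B. Near Field

We use two observations repeatedly. First, an alternating sum with monotone terms has the sign of its largest term and is bounded by that term.

Second, an initial or final part of site $n$ has total sign $0$ or $(-1)^{n-1}$. Consider an interval of a ring that begins or ends at a site boundary. We may replace it by an interval of *skeleton points* $(x_n,Y_\ell+10j)$ with signs $(-1)^{n-1}$, retaining every site that it contains entirely. Since $\sum_n n^{-\theta-1}$ converges, this changes the field by $O(S\varepsilon)$ at any point at distance at least $1/2$ from the sites involved.

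**Lemma 1.** *Split a ring into a nonempty prefix $J$ and a nonempty suffix $J'$. At a port $z$ of any other ring, $V_J(z)\ge1/\mathrm{poly}$ or $V_{J'}(z)\le-1/\mathrm{poly}$.*

*Proof.* Let the split ring be in level $\ell$. Either $J$ lies in the first $m_\ell$ sites or $J'$ lies in the last $m_\ell$ sites. The two cases are symmetric, so consider the first.

The port has $|x-\sigma_\ell|\le0.7$, and its height differs from that of the ring by between $9$ and $2k^5$. By (2), its distance to the $n$-th skeleton point increases for $1\le n\le m_\ell$. The first site is simple, so it belongs entirely to $J$. The skeleton field is thus at least the first term minus the second, which is $\Omega(k^{-5(\theta+2)})$. This dominates the error $O(S\varepsilon)$. ∎

**Lemma 2.** *Let $J$ be a nonempty interval of a level's order that immediately precedes or follows switch $i$. Then $s_iV_J(z_i)\le-1/\mathrm{poly}$. If the far end of $J$ is at a ring boundary, then $s_iV_J(z_i)\le-\Omega(1)$.*

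*Proof.* We treat the case where $J$ precedes $i$. The other case follows in the same way after reversing the order and the signs.

1) *Switch $i$ is not the first of its site.* Going backwards within the site, the distances from $z_i$ are $O(\varepsilon^2)$ and grow by a factor $1+\Omega(1/S)$ at each step. This part of $J$ contributes at most $-\Omega(\varepsilon^{-2\theta}/S)$. The rest contributes $O(S)$, which is much smaller in absolute value.

2) *Switch $i$ is the first of its site, but not of its ring.* Suppose first that $J$ is a proper part of the previous site $n$, which is then compound. The height of $z_i$ minus the height of any point of that site has the sign of $\sin(2\pi\nu_n/T)$ and has size $\Omega(\varepsilon T^{-2})$. Each backward step in the site therefore moves away from $z_i$ in height. It does so by $\Omega(\varepsilon^2T^{-3}/S)$, while changing $x$ by $O(\varepsilon^4)$.

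By (2), the logarithm of the squared distance has $y$-derivative $1/\varrho+(2+o(1))(y-y_i)$ and $x$-derivative $O(1)$. So it increases at each step by

$$\Omega(\varepsilon^3T^{-5}/S)-O(\varepsilon^4)\ge\varepsilon^4 .$$

The alternating sum is at most $-1/\mathrm{poly}$.

Suppose next that $J$ contains the previous site, and pass to the skeleton. The ring of $i$ contributes $\sum_{t=1}^r(-1)^tw_t$ with $1\le r\le2m_\ell-1$. Here $w_t$ decreases up to $t=m_\ell$ and then increases symmetrically, $w_1=1+o(1)$, and $w_2\le\frac14+o(1)$.

The terms with $t\le m_\ell$ sum to at most $-\frac34+o(1)$. The later terms sum to at most $\frac14+o(1)$, because the term $t=2m_\ell-1$ is negative. Each of the other four rings splits into at most three monotone runs and contributes at most $3\cdot10^{-\theta}+o(1)$. The total is below $-\frac13$.

3) *Switch $i$ is the first of ring $j$.* Directions alternate, so the skeleton point of ring $j-r$ that is radially aligned with the site of $i$ has sign $(-1)^r$. By dominated convergence, the field of that complete ring at $z_i$ is $(-1)^rA(10r)+o(1)$, where

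$$A(y)=\sum_{n\in\mathbb Z}\frac{(-1)^n}{(n^2+y^2)^{\theta/2}}=\frac1{\Gamma(\theta/2)}\int_0^\infty t^{\theta/2-1}e^{-ty^2}\sum_{n\in\mathbb Z}(-1)^ne^{-tn^2}\,dt .$$

The last sum is positive by Poisson summation, so $A$ is positive and strictly decreasing. Hence the complete rings $j-1,\dots,j-r$, for any $r\ge1$, contribute at most $-(A(10)-A(20))+o(1)$.

Finally, suppose that $J$ begins inside a ring. Then $J$ is a possibly empty union of complete rings plus a suffix. It is also a union of complete rings minus the complementary prefix. Lemma 1 gives the bound through one of these two descriptions. ∎

### C. Far Field

Let $\mathcal P$ be the space of real polynomials in two variables of degree at most $p$. Let $\|P\|$ be the maximum of $|\partial_1P|$ and $|\partial_2P|$ on $[-1,1]^2$. We use Markov's polynomial inequality: a univariate polynomial of degree at most $p$ that is bounded by $1$ on $[-1,1]$ has derivative bounded by $p^2$ there.

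Fix a *pattern*, meaning two points $u_i,u_i'$ in each slot $i$. The same pattern is used at all compound sites.

**Definition 1 (Tuned Site).** A *target* is a linear functional $\Lambda$ on $\mathcal P$ with $|\Lambda(P)|\le\|P\|/(2S)$. A compound site is *tuned* to $\Lambda$ if, for all $P\in\mathcal P$,

$$\Big|\sum_{i=1}^S(-1)^{i-1}\Big[P(\hat u_i)-\frac{P(u_i)+P(u_i')}2\Big]-\Lambda(P)\Big|\le e^{-k^5}\|P\|.$$

A level whose first $t$ rings are on will emit the output $R(t)$, where

$$(R(0),\dots,R(5))=(-1,0,1,0,1,2).$$

**Lemma 3.** *Given the pattern and the switches at the simple sites, there are targets for the compound sites with the following property. If all compound sites are tuned to them, then the field of the complete ring $(\ell,j)$ at a switch $z=(x,y)$ of another level is*

$$\big(R(j)-R(j-1)\big)K_\ell(y)\,\varphi_{\ell+1}(x)+O\big(\mathrm{poly}\cdot e^{-k-k^2-f_{\ell+1}L}\big),\tag{5}$$

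*where $L=\min(|y-Y_\ell|,2k^4)$. The factor $K_\ell(y)>0$ does not depend on $j$, and it is within a factor $\mathrm{poly}$ of $e^{-k^2-f_{\ell+1}|y-Y_\ell|}$.*

*Proof.* Call a quantity *negligible* if it fits in the error term of (5). Since $L\ge k^4-51$, the quantity $\mathrm{poly}\cdot e^{-f_\ell L}$ is negligible. So is $\mathrm{poly}\cdot2^{-k^5}$.

1) *Analyticity.* Let $W(x',y')$ be $w$ evaluated at the difference between the points $(x',y')$ and $z$. For $y'<y$,

$$W=\varrho^{-\theta}e^{-\theta y/\varrho}\prod_\pm\Big(1-e^{(y'-y\pm\mathrm i(x'-x))/\varrho}\Big)^{-\theta/2}.\tag{6}$$

For $y'>y$, exchange $y$ and $y'$. It follows that $\Phi(\nu,v)=W(b(\nu)+v)$ is analytic and $O(1)$ for complex $|v_1|,|v_2|\le200$ and for $\nu$ in the strip $\lambda_\ell|\mathrm{Im}\,\nu|\le L-1000$. Write $\Phi=\sum_r\Phi_r(\nu)v^r$, where $r$ is a multi-index. Then $|\Phi_r|=O(200^{-|r|})$ in the strip.

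Let $\Psi$ be analytic in the strip, $2m_\ell$-periodic, and bounded by $1$. For $f\in\{f_\ell,f_{\ell+1}\}$ we have

$$\Big|\sum_ne^{\pm\mathrm ifx_n}\Psi(\nu_n)\Big|\le\mathrm{poly}\cdot e^{-fL}.\tag{7}$$

Indeed, the sum retains only the Fourier coefficients whose index $h$ is congruent to $\pm\varrho f$ modulo $2m_\ell$. These have $|h|\ge\varrho f$, and shifting the contour bounds each by $e^{-|h|(L-1000)/\varrho}$. The case $f=f_\ell$ covers the weights $(-1)^{n-1}$.

2) *Interpolation.* Any real values bounded by $1$ at the simple sites extend to a real $2m_\ell$-periodic trigonometric polynomial that is $O(\varrho)$ for $|\mathrm{Im}\,\nu|\le T$. To see this, put $n_0=4m_\ell/T$. For a simple site $\nu_*$ whose neighboring simple site is $\nu'=\nu_*\pm1$, consider

$$\frac{\sin(4\pi(\nu-\nu')/T)}{\sin(4\pi(\nu_*-\nu')/T)}\cdot\frac1{n_0}\sum_{|h|<n_0}\Big(1-\frac{|h|}{n_0}\Big)e^{\pi\mathrm ih(\nu-\nu_*)/m_\ell}.$$

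This function equals $1$ at $\nu_*$, vanishes at the other simple sites, and is $O(T)$ for $|\mathrm{Im}\,\nu|\le T$. There are $2n_0$ simple sites, which proves the claim.

Let $e(\nu)$ interpolate the offsets $e_n$. Then $|e|=O(\varrho\varepsilon^8)$, and $|D^{-1}e|\le S^{-3}$ at every compound site.

3) *The targets.* Define

$$\gamma=\big(R(j)-R(j-1)\big)e^{-k^2},\qquad\alpha_n=\sin\big(f_{\ell+1}(x_n-\sigma_{\ell+1})\big),$$

$$v^\pm(\nu)=\big(\mp\tfrac14,\ Y_\ell-b_2(\nu)\big),\qquad\chi_r=(v^+)^r-(v^-)^r,$$

where $b_2$ is the second coordinate of $b$. The entries of $v^\pm$ have modulus at most $51$ in the strip. Let $\tilde\chi_r$ interpolate the values $(-1)^{n-1}\alpha_n\chi_r(\nu_n)$ at the simple sites. Then

$$q_r(n)=\alpha_n\chi_r(\nu_n)-(-1)^{n-1}\tilde\chi_r(\nu_n)$$

vanishes at the simple sites.

At a compound site $n$, evaluate $D$ and $e$ at $\nu_n$ and write $P_r$ for the coefficient of $u^r$ in $P$. Set

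$$\Lambda_n(P)=\sum_i\frac{(-1)^{i-1}}2\sum_{u\in\{u_i,u_i'\}}\big[P(u+D^{-1}e)-P(u)\big]+(-1)^{n-1}\gamma\sum_{1\le|r|\le k}\frac{q_r(n)P_r}{D_{11}^{r_1}D_{22}^{r_2}}.$$

The first part is at most $2S^{-2}\|P\|$ in absolute value. By Markov's polynomial inequality, the second is at most $e^{-k^2}k^{O(k)}\|P\|$. So $\Lambda_n$ is a target, and it does not depend on $z$.

4) *Summation.* Apply Definition 1 to $P(u)=\sum_{|r|\le p}\Phi_r(\nu_n)(Du)^r$, which has $\|P\|=O(1)$. Up to a negligible error, the field of site $n$ is

$$(-1)^{n-1}\Psi(\nu_n)+\gamma\sum_{1\le|r|\le k}q_r(n)\Phi_r(\nu_n),$$

where

$$\Psi(\nu)=\sum_i\frac{(-1)^{i-1}}2\sum_{u\in\{u_i,u_i'\}}\Phi\big(\nu,e(\nu)+D(\nu)u\big).$$

The same formula is exact at a simple site, because there $D=0$ and $q_r=0$, and $S$ is odd.

Now sum over $n$. By (7) with $f=f_\ell$, the contributions of $\Psi$ and of the $\tilde\chi_r$ are negligible. Moreover, $\sum_{1\le|r|\le k}\chi_r\Phi_r$ equals $\Phi(\nu,v^+)-\Phi(\nu,v^-)$ up to an analytic remainder of size $O(e^{-k})$. By (7) with $f=f_{\ell+1}$, this remainder also contributes negligibly. We are left with

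$$\gamma\sum_n\alpha_n\big[W(x_n-\tfrac14,Y_\ell)-W(x_n+\tfrac14,Y_\ell)\big].\tag{8}$$

Write $W(x',Y_\ell)=\sum_hC_he^{\mathrm ih(x'-x)/\varrho}$, where $C_h=C_{-h}$. The binomial coefficients in the expansion of (6) are all at least $1$, so

$$C_h=\Omega\big(\varrho^{-\theta}e^{-|h||y-Y_\ell|/\varrho}\big).$$

Analyticity gives $C_h=O(e^{-|h|(|y-Y_\ell|-1)/\varrho})$. In (8), the indices $h=\pm m_{\ell+1}$ contribute

$$4\gamma m_\ell C_{m_{\ell+1}}\sin(f_{\ell+1}/4)\,\varphi_{\ell+1}(x).$$

All other surviving indices have $|h|>m_\ell$ and contribute negligibly. This proves (5). ∎

### D. Dynamics of the Counter

**Theorem 2.** *Suppose that the compound sites are tuned as in Lemma 3. There are numbers $\beta_i^*$, with $|\beta_i^*|\le\mathrm{poly}$, such that the following holds whenever $|\beta_i-\beta_i^*|\le e^{-k^5}$ for all $i$. From the all-off state there is exactly one maximal sequence of improving switch moves. It has at least $3^k$ steps, no $F_i$ vanishes along it, and its first mover has sign $+1$.*

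*Proof.* We will only meet states in which the on-switches of each level form a prefix of its order. The last on-switch and the first off-switch are the *frontier* of the level.

Level $\ell$ is *at rest in state $t_\ell$* if exactly its first $t_\ell$ rings are on. We then put $R_\ell=R(t_\ell)$, and we set $R_0=1$. A level at rest is *settled* if either $R_{\ell-1}\ge1$ and $t_\ell=5$, or $R_{\ell-1}\le0$ and $t_\ell=0$.

1) *The biases.* Let $E_\ell=e^{-k^2-f_\ell\Delta_{\ell-1}}$. For a switch $i$ of level $\ell$ at $(x,y)$, put

$$\kappa_i=-s_iK_{\ell-1}(y)\varphi_\ell(x),\qquad\mu_i=-s_iK_{\ell+1}(y)\varphi_{\ell+2}(x).$$

For $\ell=1$ use $\kappa_i=E_1$ instead, and for $\ell=k$ omit all terms containing $\mu_i$. By (3), (4) and Lemma 3,

$$\kappa_i\ge E_\ell/\mathrm{poly},\qquad|\mu_i|\le\mathrm{poly}\cdot e^{-k/2}E_\ell .$$

For $\ell<k$ and $1\le t\le4$, call the last switch of ring $t$ and the first switch of ring $t+1$ the *gates of state $t$*. Set $\tau_i=0$ for the former and $\tau_i=1$ for the latter. For both, set $\tau_i'=\frac32$ if $t$ is even and $\tau_i'=-\frac12$ if $t$ is odd. All other switches have $(\tau_i,\tau_i')=(\frac12,0)$.

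With $J_i$ the set of predecessors of $i$ in its level, define

$$\beta_i^*=s_iV_{J_i}(z_i)-\kappa_i(1+\tau_i)-\mu_i(1+\tau_i')+2\kappa_i\mathbf 1_{\{\ell=1\}}.$$

When all other levels are at rest, (1) and Lemma 3 give

$$F_i=A_i+\kappa_i(R_{\ell-1}-\tau_i)+\mu_i(R_{\ell+1}-\tau_i')+O\big(\mathrm{poly}\cdot e^{-k}E_\ell\big).\tag{9}$$

Here $A_i$ is $s_iV_{J_i}(z_i)$ minus $s_i$ times the field of the other on-switches of the level. Nonadjacent levels fit in the error term because they are at least $2k^4-51$ away in height.

On the frontier, $A_i=0$. Elsewhere, Lemma 2 shows that $A_i$ favors the current state of $i$ by at least $1/\mathrm{poly}$, and by $\Omega(1)$ if the level is at rest. The other terms of (9) are exponentially small, so only frontier switches can move.

2) *The gates.* The gates of state $t$ have $x=\sigma_\ell+(-1)^t\lambda_\ell/2+O(\varepsilon^8)$. Therefore

$$\varphi_{\ell+2}(x)=-(-1)^t\,\frac{\pi+o(1)}{5k}.$$

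So $\mu_i$ has sign $s_i(-1)^t$ and size at least $e^{-k/2}E_\ell/\mathrm{poly}$. It follows that, in state $t$, the term $\mu_i(R_{\ell+1}-\tau_i')$ has sign $s_i$ if level $\ell+1$ is settled, and sign $-s_i$ otherwise.

By (9), the sign of $F_i$ on the frontier is that of $R_{\ell-1}-\tau_i$ whenever this difference is nonzero. When the difference is zero, the sign is that of the gate term.

3) *The rule at rest.* Suppose that all levels are at rest and satisfy this invariant:

> If $\ell<k$ and $t_\ell\in\{0,5\}$, then level $\ell+1$ is settled.

The invariant holds initially. A settled level does not move. An unsettled level has $R_{\ell-1}\in\{0,1\}$ by the invariant.

By step 2, an unsettled level can begin to turn the next ring on, if $R_{\ell-1}=1$, or the last ring off, if $R_{\ell-1}=0$. It can do so exactly when $\ell=k$ or level $\ell+1$ is settled, and it has no other move. The invariant also implies that all levels after a settled level are settled. Thus, unless all levels are settled, exactly one switch can move, and it belongs to the last unsettled level.

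4) *A ring that starts to move finishes alone.* While a ring is partly on, (9) still applies to its own level. Both frontier switches favor the direction in which the ring started, so exactly one of them can move.

At any other level, the contribution of the complete rings outside that level is exponentially small. The on-prefix of the moving ring has field $o(1)$ there, by the skeleton approximation. This cannot overcome the $\Omega(1)$ margins of the non-frontier switches.

The frontier of that other level consists of an on-port of sign $-1$, an off-port of sign $+1$, or both. The moving ring has an exponentially small total field at these ports. By Lemma 1, its on-prefix therefore has field at least $1/\mathrm{poly}$ there. By (1), this holds both ports in place. So the moving ring is completed with no other move.

5) *Counting.* The invariant is preserved. The transitions $4\to5$ and $1\to0$ do not change the state in which the next level is settled, and that level was settled when they began. The invariant for the previous level is unaffected, since an unsettled level cannot follow one in state $0$ or $5$.

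Initially level $1$ is the only unsettled level, and its first switch has sign $+1$. While a level passes from $0$ to $5$ or back, the condition $R\ge1$ changes three times. Each change forces a complete passage of the next level. The number $n_\ell$ of ring traversals caused by one passage of level $\ell$ thus satisfies $n_k=5$ and $n_\ell=5+3n_{\ell+1}$. Hence $n_1\ge3^k$. ∎

## IV. Embedding the Counter in a Random Deployment

### A. Stations

Scale the square to side $\lceil\sqrt N\rceil$ and divide it into unit *tiles*. Distances between tiles are measured between their centers. We generate the deployment by drawing the tile counts first. Each tile then takes the required number of APs from its own infinite sequence of independent uniform points with independent types.

Let $k=\lfloor N^{c'}\rfloor$, where $c'>0$ is small enough for all the bounds $\mathrm{poly}\le N^{\text{const}}$ used below. Set

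$$d_*=N^{1/5},\qquad r_*=2^{j_*}\in[N^{0.01},2N^{0.01}),\qquad Q=\lceil\log^5N\rceil,\qquad q=\lceil\log^4N\rceil .$$

Choose the pattern at random, independently of the deployment. In each slot, take $u_i$ and $u_i'$ independently and uniformly from two fixed squares of side $1/(4S)$. These squares lie at distance at least $1/(8S)$ from each other and from the boundary of the slot.

The *reference points* are $b(\nu_n)+(o\varepsilon^8,0)$ for a simple site, and $b(\nu_n)+D(\nu_n)u_i$ and $b(\nu_n)+D(\nu_n)u_i'$ for a compound site. Magnify the layout by $N^{1/3}$ and center it in the square. The *candidates* of a reference point are the $Q$ tiles that contain its horizontal translates by $d_*,2d_*,\dots,Qd_*$.

There are $\mathrm{poly}$ reference points, and all candidates are at least $d_*/2$ apart. Any point in a candidate tile is an admissible position for the corresponding switch. At a compound site, its slot coordinates are within $S^{-3}$ of $u_i$ or $u_i'$.

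Let $\delta\le1/(10M)$ be a power of two. A tile is a *cluster of size $\delta$* if its eight neighbors are empty, it holds exactly $M$ APs, all of them standard, and the $h$-th lies in

$$[10(M-h)\delta,\ (10(M-h)+1)\delta]\times[0,\delta]$$

relative to the lower left corner of the tile. A tile is *$L$-tame* if it holds at most $L^2$ APs and has two clusters with sizes in $(L^{-3}/2,L^{-3}]$ within distance $L^{4M}$.

Put $\delta_j=2^{-\lfloor j/(2M)\rfloor}$ and $n_j=\lceil2^{j/(4M)}\rceil$. We will choose a large constant $j_0$, and then a much larger constant $r_0$ of the form $1.8\cdot2^{j_1}$. Implied constants do not depend on these two choices unless stated otherwise.

**Definition 2 (Station).** A candidate is a *station* if the following hold.

1. It holds exactly one AP, its *head*, and this AP is standard.
2. For each scale $j_0\le j\le j_*$, there are at least $n_j$ clusters of size $\delta_j$ at offsets in $2^j([1,\frac32]\times[0,\frac1{10}])$. We designate $n_j$ of them, by a fixed rule, as its *latches*.
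3. Apart from the head and the latches, the tiles at distance less than $r_0$ are empty.
4. Each tile at a distance $r\in[r_0,4r_*]$ is $(\log r)$-tame.

**Lemma 4.** *With probability $1-o(1)$, every tile is $(\log N)$-tame and every reference point has at least $q$ stations.*

*Proof.* First let the number of APs be Poisson with mean $N$, so that the tiles are independent. A $3\times3$ block has a cluster of size $\delta$ at its center with probability $\Omega(\delta^{2M})$. A tile therefore fails to be $L$-tame with probability $O(e^{-L^2})$. Condition 2 fails at scale $j$ with probability $e^{-\Omega(2^j)}$.

The tiles at distance less than $r_0$ from a candidate meet the requirements with a positive probability that does not depend on $N$. Given this, the same estimates apply using blocks outside that disc. They show that the remaining requirements fail with total probability below $\frac12$ when $r_0$ is large.

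Different candidates depend on disjoint sets of tiles. By a Chernoff bound and a union bound, the conclusion fails with probability $N^{-\omega(1)}$. Conditioning on exactly $N$ APs multiplies this by $O(\sqrt N)$. ∎

Retain $q$ stations per reference point. Call an AP *ordinary* if it is not a head or a latch member of a retained station. Let $\mathcal F$ record the pattern, the counts, the types, and which tiles are clusters of which size. We assume the conclusion of Lemma 4, which is determined by $\mathcal F$. Given $\mathcal F$, the APs of the clusters are independent and uniform in their small squares.

A tile at distance $r$ from a station holds $O(\log^2(r+2))$ APs. For $r>4r_*$ this follows from $(\log N)$-tameness.

In the *default* assignment, every head uses channel $1$ and AP $h$ of each latch uses channel $h$. We allow two kinds of *reassignment*: moving a head to channel $2$, and exchanging the channels of APs $1$ and $2$ in a latch.

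Let $\psi_j=\delta_j2^{-j(\theta+1)}$. In a latch of scale $j$, AP $h+1$ is closer to the head than AP $h$. Its interference at the head is larger by an amount in $[c_1\psi_j,C_1\psi_j]$, for constants $c_1,C_1>0$. For large $j_0$, and then large $r_0$, the following facts hold under all reassignments, whatever channels the ordinary APs use.

- **(a)** Each latch member strictly prefers its channel. It receives $O(j^2)$ interference from outside the latch, and any move would add at least $(10M\delta_j)^{-\theta}$.
- **(b)** The total interference at a head from outside its station is $O(r_0^{2-\theta}\log^2r_0)$, which is at most $c_1\psi_{j_0}/2$.
- **(c)** By (b), a head strictly prefers both channels $1$ and $2$ to all others. If its latches are in default, it strictly prefers channel $1$.

### B. Keeping the Ordinary APs Still

Put the stations in default and assign the ordinary APs so as to minimize $H$, breaking ties by a fixed rule. Call the result the *base profile*. The *slack* of an ordinary AP in this profile is

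$$\mathrm{sl}(i)=\min_{m\in\mathcal M_i\setminus\{a_i\}}I_i(m)-I_i(a_i)\ \ge0 .$$

It is infinite if the AP has only one vacant channel.

The base profile depends on all positions at once. The next lemma nevertheless gives a product bound for small slacks.

**Lemma 5.** *Let $i_1,\dots,i_m$, with $m\le Q$, be ordinary APs at mutual distances at least $d_*/4$, and let $L=O(\log N)$. Suppose that either $L\ge\log N$, or each of these APs is at a distance $r\le2r_*$ from a station with $\log r\le L$. If $m=1$ or $\eta\ge d_*^{-\theta/2}$, then*

$$\Pr\big[\mathrm{sl}(i_1),\dots,\mathrm{sl}(i_m)\le\eta\mid\mathcal F\big]\le(L^{O(1)}\eta)^m .$$

*Proof.* For each $h$, tameness with parameter $L_h=\log r$ or $L_h=\log N$ supplies a nearby cluster that does not contain $i_h$. It has size $\delta\le L_h^{-3}$ and receives $O(L_h^2)$ interference from outside.

In the base profile, this cluster uses all $M$ channels. If it is a latch, this holds by default. Otherwise, two members sharing a channel would each receive at least $(10M\delta)^{-\theta}$, and one could lower $H$ by moving to an unused channel.

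So one member shares the channel of $i_h$. At the cost of a factor $M^m$, fix which member this is for every $h$. Let $t_h$ be its coordinate along an axis in which its tile differs from that of $i_h$ by at least $2$. Orient $t_h$ so that the interference it causes at $i_h$ increases. Condition on all other coordinates.

There is a number $A=L^{O(1)}$ with the following properties.

- Each $t_h$ has density at most $A$ on an interval of length at most $1$.
- The interference at $i_h$ from the chosen member has $t_h$-derivative at least $1/A$.
- For every profile, $|\partial_hH|\le A$ and $\sum_{h'}|\partial_h\partial_{h'}H|\le A$.

Call $t$ *bad* if all $m$ slacks are at most $\eta$ and each chosen member shares the channel of its AP. Let $H_*(t)$ be the minimum of $H$. Let $g(t)$ be the gradient in $t$ of $H$ with the profile held at the base profile for $t$.

Classify the bad points by the cell of $t$ in a grid of side $1/(8A^2)$ and the cell of $g(t)$ in a grid of side $1/(8A)$. There are $A^{O(m)}$ classes.

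Let $t$ and $t'=t+u$ belong to one class. Take the base profile for $t$, and move each $i_h$ with $u_h>0$ to its best alternative channel. At $t'$, such a move costs at most $O(\eta)-\Omega(u_h/A)$. Interactions between different indices total $O(m^2d_*^{-\theta})=O(m\eta)$, and are absent if $m=1$. After enlarging $A$ at the outset to absorb the smallest power, Taylor's formula gives

$$H_*(t')\le H_*(t)+g(t)\cdot u+A\|u\|_\infty\|u\|_1+O(m\eta)-\frac1A\sum_h\max(u_h,0).$$

Add the same inequality with $t$ and $t'$ exchanged. This yields

$$\frac{\|u\|_1}A\le\frac{3\|u\|_1}{8A}+O(m\eta).$$

Each class therefore lies in an $\ell_1$-ball of radius $O(Am\eta)$. Its volume is at most $O(Am\eta)^m/m!=O(A\eta)^m$. Summing over the classes and using the density bound completes the proof. ∎

**Lemma 6.** *With probability $1-o(1)$, one can select a station for every reference point so that, under all reassignments in the selected stations, every ordinary AP strictly prefers its base channel.*

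*Proof.* For a station $Y$ and an ordinary AP $i$, define the *threat*

$$\mathrm{thr}_Y(i)=C_2\Big(r(i,Y)^{-\theta}+\sum_{b}\delta_b\,r(i,b)^{-\theta}\Big).$$

The sum is over the latches $b$ of $Y$, $\delta_b$ is the size of $b$, and $r$ is the tile distance. Choose the constant $C_2$ so that reassignments in $Y$ change any difference $I_i(m)-I_i(m')$ by at most $\mathrm{thr}_Y(i)/3$. Call $i$ *near* $Y$ if $r(i,Y)\le2r_*$. An AP is near at most one station.

1) *Distant stations.* If $i$ is not near $Y$, then $\mathrm{thr}_Y(i)=O(r(i,Y)^{-\theta})$. Apply Lemma 5 with $m=1$ and $L=\log N$. The probability that some AP has slack at most the sum of the threats from its distant stations is at most

$$\mathrm{poly}\cdot(\log N)^{O(1)}\,r_*^{2-\theta}=o(1).$$

2) *Near stations.* Call $Y$ *quiet* if $\mathrm{sl}(i)>\mathrm{thr}_Y(i)$ for every ordinary AP near it. Fix $\alpha$ with $\max(\frac12,\frac2\theta)<\alpha<1$. The bound on tile counts gives

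$$\sum_i\mathrm{thr}_Y(i)^\alpha=O\Big(1+\sum_jn_j\delta_j^\alpha j^2\Big)=O(1).$$

Separating the latches within distance $r(i,Y)/2$ of $Y$ from the others also gives

$$\mathrm{thr}_Y(i)=O\big(r(i,Y)^{-1/(4M)}\big).$$

Give a near AP *rank $s$* if its threat lies in $(2^{-s-1},2^{-s}]$. By these two estimates, a station has $O(2^{\alpha s})$ APs of rank $s$, and each of them has $\log r(i,Y)=O(s)$. All ranks are at least some $s_0$, which tends to infinity with $r_0$. Near APs have threat $\Omega(r_*^{-\theta})$, so $2^{-s}\ge d_*^{-\theta/2}$ and $s=O(\log N)$.

Suppose that none of the $q$ stations of a reference point is quiet. Since $\sum_s1/(2s^2)<1$, there is a rank $s$ such that at least $m=\lceil q/(2s^2)\rceil$ of these stations have an AP of rank $s$ with slack at most $2^{-s}$. By Lemma 5, the probability of this is at most

$$\binom qm\big(2^{\alpha s}s^{O(1)}2^{-s}\big)^m\le\big(s^{O(1)}2^{-(1-\alpha)s}\big)^m\le2^{-m},$$

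provided that $r_0$ is large. As $m=\Omega(\log^2N)$, a union bound over ranks and reference points shows that every reference point has a quiet station with probability $1-o(1)$.

Select these stations. Each slack is then positive, and reassignments use at most two thirds of it. ∎

### C. Tuning

It remains to achieve exponential accuracy in Definition 1 and in the biases. Both tasks are signed subset-sum problems. The next lemma is a variant of the Fourier method of [16], [17].

**Lemma 7.** *Let $K,n\le N$, and let $v_1,\dots,v_n\in\mathbb R^K$ have norm at most $1$. Let $\zeta$ be a centered Gaussian vector with covariance $e^{4k^5}I$. Suppose that*

$$\mathbb E_\zeta\Big[\mathbf 1_{\{|\zeta|>1\}}\prod_i|\cos(\zeta\cdot v_i)|\Big]\le e^{-4Kk^5}.\tag{10}$$

*Then every $t$ with $|t|\le1$ is within $e^{-3k^5/2}$ of a sum $\sum_i\pm v_i$.*

*Proof.* Let $X=\sum_i\pm v_i$ with independent uniform signs. Then

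$$\mathbb E\exp\Big(-\tfrac12e^{4k^5}|X-t|^2\Big)=\mathbb E_\zeta\Big[\cos(\zeta\cdot t)\prod_i\cos(\zeta\cdot v_i)\Big].$$

The integrand on the right is nonnegative for $|\zeta|\le1$. It is at least $\frac12$ for $|\zeta|\le1/(n+1)$, an event of probability at least

$$\Big(\frac{e^{-2k^5}}{4(n+1)K}\Big)^K\ge e^{-3Kk^5}.$$

By (10), the expectation is at least $e^{-4Kk^5}$. Some choice of signs therefore has $|X-t|\le e^{-2k^5}\sqrt{8Kk^5}\le e^{-3k^5/2}$. ∎

The stations selected in Lemma 6 depend on the positions of their heads. We therefore prove both tuning statements for all selections simultaneously.

**Lemma 8.** *With probability $1-o(1)$, the following holds for every compound site, every target, and every choice of one station for each of the site's $2S$ reference points. One of the two chosen heads can be kept in each slot so that the site is tuned to the target.*

*Proof.* We do not condition on $\mathcal F$ here. Represent each candidate by the first point of its tile's sequence, which is its head if it is a station.

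In slot coordinates, the representatives of slot $i$ have density $O(S^2)$. Indeed, the reference point has such a density, and translating it and resampling within a tile does not increase the supremum of its density in the plane. Representatives belonging to different reference points of the site are independent.

The space $\mathcal P$ modulo constants has dimension $K\le k^{10}$. By John's theorem, it has a Euclidean norm with $\|P\|\le|P|\le\sqrt K\|P\|$. For chosen representatives $\tilde u_i,\tilde u_i'$, define the functional

$$v_i(P)=(-1)^{i-1}\frac S2\big(P(\tilde u_i)-P(\tilde u_i')\big).$$

Its Euclidean norm is at most $1$. To tune the site to $\Lambda$, it suffices to approximate by $\sum_i\pm v_i$ the functional

$$t(P)=S\Lambda(P)+\frac S2\sum_i(-1)^{i-1}\big[P(u_i)-P(\tilde u_i)+P(u_i')-P(\tilde u_i')\big].$$

This has norm at most $\frac12+\frac2S\le1$. The accuracy in Lemma 7 is enough, so it remains to verify (10) for all choices of representatives.

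Fix $P$ with $|P|>1$, so that $\|P\|\ge k^{-5}$. Some partial derivative of $P$ attains the modulus $\|P\|$ at a point of $[-1,1]^2$. By Markov's polynomial inequality, it keeps its sign and at least half this modulus within sup-distance $2/G$ of that point. This neighborhood contains $\Omega(S/G^2)=\Omega(k^{40})$ slots.

In each such slot, $v_i(P)$ is monotone in one coordinate of $\tilde u_i$, with derivative of modulus between $S\|P\|/4$ and $S\|P\|/2$. Hence

$$\Pr\big[\mathrm{dist}(v_i(P),\pi\mathbb Z)\le k^{-6}\big]=O\big(k^{-6}(1+1/\|P\|)\big)=O(1/k).$$

With probability at least $\frac12$, this event occurs for none of the slot's $Q^2$ pairs of representatives. By independence across slots,

$$\mathbb E\prod_i\max_{\text{pairs}}|\cos v_i(P)|\le\big(1-\Omega(k^{-12})\big)^{\Omega(k^{40})}=e^{-\Omega(k^{28})}.$$

Average this over the Gaussian $P=\zeta$ and apply Markov's inequality. Since $4Kk^5\le4k^{15}$, condition (10) holds for all choices except with probability $e^{-\Omega(k^{28})}$. A union bound over the sites finishes the proof. ∎

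**Lemma 9.** *With probability $1-o(1)$, the following holds for every choice of one station per switch, every choice of initial channels in $\{1,2\}$ for their heads, and all numbers $h_i$ with $|h_i|\le d_*^{-\theta}$. The latches of these stations can be set so that each chosen head $i$ has*

$$|I_i(2)-I_i(1)-h_i|\le e^{-3k^5/2}.$$

*All other APs keep their base channels.*

*Proof.* Let $n\le\mathrm{poly}$ be the number of switches. A latch of scale $j$ adds to $I_i(2)-I_i(1)$, at its own head $i$, a term whose sign we may choose and whose modulus lies in $[c_1\psi_j,C_1\psi_j]$.

1) *Coarse tuning.* At each chosen head, start from the contribution of all APs outside its station in the base profile. By (b), this has modulus at most $c_1\psi_{j_0}/2$. Process the latches of scales $j<j_*$ in increasing order of scale, always choosing the sign opposite to the current sum.

For large $j_0$ we have $n_jc_1\psi_j\ge C_1\psi_{j-1}$. By induction, the sum has modulus at most $C_1\psi_j$ after scale $j$. So it ends at $O(\psi_{j_*})$. The number $h_i$ and the effects of the other chosen stations are $O(nd_*^{-\theta})=o(\psi_{j_*})$.

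2) *Fine tuning.* For each remaining latch $b$, with first two APs at $z_{b,1}$ and $z_{b,2}$, define $v_b\in\mathbb R^n$ by

$$(v_b)_i=\frac{w(z_i-z_{b,2})-w(z_i-z_{b,1})}{C_3\sqrt n\,\psi_{j_*}}.$$

For a large constant $C_3$, these vectors have norm at most $1$. The remaining correction, divided by the same factor, also has norm at most $1$. The factor is less than $1$, so it is enough to verify (10) with $K=n$.

Condition on $\mathcal F$ and on the positions of the heads. Fix $|\zeta|>1$, and let $i$ maximize $|\zeta_i|$. Consider a latch $b$ of scale $j_*$ in station $i$. The horizontal coordinate of $z_{b,1}$ is uniform on an interval of length $\delta_{j_*}$.

On this interval, the derivative of $\zeta\cdot v_b$ has constant sign and modulus of order $|\zeta_i|/(\sqrt n\,\delta_{j_*})$. The other coordinates of $\zeta$ do not affect this, because $nd_*^{-\theta-1}=o(r_*^{-\theta-1})$. As $|\zeta_i|\ge n^{-1/2}$, the probability that $\zeta\cdot v_b$ lies within $\eta$ of $\pi\mathbb Z$ is $O(n\eta)$. It follows that $\mathbb E|\cos(\zeta\cdot v_b)|\le1-\Omega(n^{-2})$.

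The latches are independent, so the left side of (10) has expectation at most $\exp(-\Omega(n_{j_*}/n^2))$. For small $c'$, the quantity $n_{j_*}/n^2\ge N^{1/(400M)}/n^2$ is much larger than $nk^5$. Markov's inequality and a union bound over the at most $(2q)^n$ choices of stations complete the proof. ∎

### D. Proof of Theorem 1

Assume the conclusions of Lemmas 4, 6, 8 and 9, which hold together with probability $1-o(1)$.

Select stations as in Lemma 6, and use their heads at the simple sites. Lemma 3 then prescribes the targets. By Lemma 8, we can keep one selected head in every slot so that all compound sites are tuned. These heads, together with those at the simple sites, are the switches. Theorem 2 supplies the numbers $\beta_i^*$.

Put each switch on the initial channel given by its sign. Because the layout was magnified by $N^{1/3}$, its bias is

$$\beta_i=-\tfrac12s_iN^{\theta/3}\big(I_i(2)-I_i(1)\big),$$

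evaluated in the initial profile. The numbers $h_i=-2s_iN^{-\theta/3}\beta_i^*$ have modulus at most $d_*^{-\theta}$. Lemma 9 therefore sets the latches so that $|\beta_i-\beta_i^*|\le e^{-k^5}$. Leave all other APs on their base channels, and call the resulting profile $\boldsymbol a^0$.

Whichever switches are on, every AP that is not a switch strictly prefers its channel. This holds for ordinary APs by Lemma 6, for latch members by (a), and for unused heads by (c). By (c), no switch ever wants a channel other than $1$ or $2$.

The better-response dynamics from $\boldsymbol a^0$ is thus exactly that of Theorem 2. It has a unique maximal sequence, of length at least $3^k\ge\exp(N^{c'/2})$. In $\boldsymbol a^0$, the only AP that does not strictly prefer its channel is the first mover, which is on channel $1$. This proves both properties with $c=c'/2$. ∎

## V. Related Work

Distributed channel selection under physical interference has been studied through potential functions and Gibbs sampling. Kauffmann *et al.* in [3] minimized total interference by local updates. Babadi and Tarokh in [2] analyzed a greedy asynchronous algorithm and related it to a long-range antiferromagnetic Potts model. Chen and Huang in [1] introduced the white-space game considered here. Bistritz and Leshem in [15] studied approximate best responses in random interference games, where exact best responses may cycle. Our result concerns exact responses in the symmetric case, where convergence is guaranteed.

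For Max-Cut, Schäffer and Yannakakis in [5] proved that FLIP is PLS-complete and can be exponential under every pivot rule. Monien and Tscheuschner in [6] obtained such behavior at degree four, and Michel and Scott in [7] gave a simpler construction. Kaznatcheev *et al.* in [8], [9] found long ascents on other sparse constraint graphs. Manthey *et al.* in [10] proved PLS-completeness for Euclidean and squared Euclidean weights, with the dimension part of the input. All of these instances are designed. Our counter borrows from this line of work the idea that a slow component drives a faster one several times and waits for it through weak feedback.

For random weights, the known results on FLIP are upper bounds. Etscheid and Röglin in [11] proved a quasi-polynomial smoothed bound, which Chen *et al.* improved in [13]. Angel *et al.* in [12] proved that, on the complete graph with independent weights in $[-1,1]$ of density at most $\phi$, all improving sequences have length $O(\phi^5N^{15+\eta})$ with high probability, for any fixed $\eta>0$. The closest geometric result is that of Etscheid and Röglin in [14], which is polynomial for perturbed points in fixed dimension with squared Euclidean weights. The superpolynomial smoothed lower bound of [7] uses a designed graph and moves of up to three vertices. Theorem 1 needs neither, and we know of no earlier superpolynomial lower bound for FLIP on uniformly random points.

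Three of our tools adapt existing ideas. Estimate (7) is the exponential accuracy of the trapezoidal rule for analytic periodic functions [19]. Lemma 5 is a nonlinear, multi-coordinate relative of the winner-gap bounds of Beier and Vöcking [18]. Lemma 7 follows the Fourier approach of Kuperberg *et al.* [16] and Hoberg and Rothvoss [17].

## VI. Conclusion

We have shown that random AP locations do not turn the finite improvement property into a polynomial convergence guarantee. Under symmetric path loss with $\theta>2$ and a fixed number of equally noisy channels, almost every uniform deployment has a profile from which all better-response schedules take stretched-exponential time. With two channels, a suitable order of IDs leads the algorithm of [1] to that profile.

The result has clear limits. The exponent $c$ is very small, so there is no conflict with fast convergence in small simulations. The slow profile depends on the deployment, and our proof does not find it efficiently. The effect also relies on exact comparisons. At unit density, all distances exceed $1/N$ with high probability, so $H=O(N^{\theta+2})$. APs that move only for an interference gain of at least $\eta$ therefore stop within $O(N^{\theta+2}/\eta)$ moves. Theorem 1 shows that the polynomial guarantee is lost when this threshold is removed.

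Two questions remain for future work. The first is whether exact best responses converge in polynomial time when the initial profile and the IDs are independent of the deployment. The second is whether Corollary 1 extends to $M\ge3$ channels.
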